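# Differentially Private Nonlinear Causal Discovery: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Zhang et al. 2023) asserts that their causal discovery algorithm PCD is $\epsilon$-differentially private. **This theorem is false, so it has no proof as stated, simpler or otherwise.** We construct neighboring datasets on which PCD deletes an edge with probabilities that are, respectively, a positive constant and arbitrarily small. The sensitivity bounds claimed for conditional tests are false too. We then prove the intended guarantee for a corrected algorithm, which uses the same regression-based conditional independence test (RCIT) but clips the data, fixes the kernels in advance and replaces the randomization step. The proof needs only the normal equation of ridge regression, elementary norm inequalities and a ratio of exponential weights.

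## Introduction

Constraint-based causal discovery removes an edge when a conditional independence (CI) test separates its endpoints (Spirtes, Glymour, and Scheines 2000). The resulting graph can reveal individual records, which motivates private versions of the procedure.

(Kusner et al. 2016) treats two variables, and bounds the sensitivity of kernel ridge regression (KRR) and of the Hilbert-Schmidt independence criterion (HSIC). For more variables, EM-PC (Xu, Yuan, and Wu 2017) uses the exponential mechanism, and Priv-PC (Wang, Pang, and Song 2020) uses the sparse vector technique (SVT). For a single test, (Kalemaj, Kasiviswanathan, and Ramdas 2024) privatizes CI statistics built from KRR residuals, and (Kim and Schrab 2023) privatizes the unconditional HSIC permutation test.

PCD (Zhang et al. 2023) combines KRR, HSIC and permutations. Below, "Theorem Z$n$" means Theorem $n$ of that paper. Theorems Z2–Z4 bound sensitivities, and the main result, Theorem Z5, claims privacy by appeal to SVT. However, PCD lets the data determine both the scale of its noise and whether noise is added at all. Such dependence can destroy privacy, as (Nissim, Raskhodnikova, and Smith 2007) observed. We know of no earlier counterexample for PCD.

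This paper makes three contributions:

- We disprove Theorem Z5 (Theorem 4), and Theorems Z3 and Z4 for nonempty controlling sets (Proposition 1).
- We prove Theorems Z3 and Z4 in full for the empty controlling set, and give correct replacements otherwise (Theorems 1–3).
- We prove $\epsilon$-differential privacy and an accuracy bound for a corrected algorithm (Theorems 5 and 6). No earlier sensitivity lemma, SVT analysis or composition theorem is invoked.

Several ideas are borrowed. Working with the square root of HSIC and with a permutation quantile is due to (Kim and Schrab 2023), the closest earlier work. The sampling rule and its analysis are those of the exponential mechanism (McSherry and Talwar 2007). Theorem 1 is a variant of the stability arguments in (Bousquet and Elisseeff 2002; Kusner et al. 2016).

## Preliminaries

### Differential Privacy

A dataset has $m\ge2$ records of $d\ge2$ real variables. We write $\mathcal D\simeq\tilde{\mathcal D}$ if the two differ by replacing one record. A tilde marks quantities computed from $\tilde{\mathcal D}$.

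**Definition 1** (Dwork et al. 2006; Dwork and Roth 2014). *An algorithm $F$ is $(\epsilon,\delta)$-differentially private if*
$$\mathbb P[F(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[F(\tilde{\mathcal D})\in O]+\delta$$
*for all $\mathcal D\simeq\tilde{\mathcal D}$ and all output sets $O$. The case $\delta=0$ is $\epsilon$-differential privacy.*

### Hypothesis Conditional Independence Testing

To test $X\perp\!\!\!\perp Y\mid\mathbf Z$, RCIT first regresses on $\mathbf Z$. Fix $\lambda>0$ and a feature map with $\|\phi\|\le1$, such as a Gaussian one. Put $\phi_i=\phi(\mathbf z_i)$ and
$$w=\arg\min_w\ \frac\lambda2\|w\|^2+\frac1m\sum_i(\langle w,\phi_i\rangle-x_i)^2,\qquad u_i=x_i-\langle w,\phi_i\rangle .\tag{1}$$
This defines the residual vector $U$, and $V$ is obtained likewise from $Y$. If $\mathbf Z=\emptyset$, then $U=X$ and $V=Y$.

Next let $K_{ij}=e^{-(u_i-u_j)^2/2\sigma_1^2}$, $L_{ij}=e^{-(v_i-v_j)^2/2\sigma_2^2}$ and $H=I-\mathbf 1\mathbf 1^\top/m$, and put
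$$S(U,V)=\sqrt{\operatorname{tr}(KHLH)}.$$
Unless stated otherwise, $\lambda,\phi,\sigma_1,\sigma_2$ do not depend on the data.

Draw uniform random permutations $\psi_1,\dots,\psi_k$, and let $\psi_0$ be the identity. Put $S_r=S(\psi_rU,V)$. The empirical HSIC scores (Gretton et al. 2005) are $T_r=S_r^2/(m-1)^2$. At level $\alpha\in(0,1)$, RCIT accepts independence when
$$p:=\tfrac1k\#\{r\ge1:T_r>T_0\}>\alpha .$$

### Private Causal Discovery

Theorem Z3 claims that $|T_0-\tilde T_0|\le\triangle_{\mathcal R}$, where
$$\triangle_{\mathcal R}=\begin{cases}\dfrac{12m-11}{(m-1)^2},&\mathbf Z=\emptyset,\\[2ex]\dfrac{2m}{m-1}\Big(2-e^{-128/(m^2\lambda^3\sigma_1^2)}-e^{-128/(m^2\lambda^3\sigma_2^2)}\Big),&\mathbf Z\ne\emptyset.\end{cases}\tag{2}$$
Theorem Z4 claims that $|p-\tilde p|\le\max\{p-\mathcal A,\mathcal B-p\}$, where
$$\mathcal A=\tfrac1k\#\{r\ge1:T_r>T_0+2\triangle_{\mathcal R}\},\qquad \mathcal B=\tfrac1k\#\{r\ge1:T_r>T_0-2\triangle_{\mathcal R}\}.$$

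PCD starts from the complete graph and treats every pair and controlling set as follows.

- If $p>\alpha$, it sets $\triangle_{\mathcal P}=p-\mathcal A$. It makes a noisy comparison if $\mathcal A\le\alpha$, and otherwise deletes the edge.
- If $p\le\alpha$, it sets $\triangle_{\mathcal P}=\mathcal B-p$. It makes a noisy comparison if $\mathcal B\ge\alpha$, and otherwise does nothing.

The noisy comparison deletes the edge if
$$p+\mathrm{Lap}(4\triangle_{\mathcal P}/\epsilon)\ge\alpha+\mathrm{Lap}(2\triangle_{\mathcal P}/\epsilon),$$
with independent Laplace variables. Finally, PCD orients the remaining edges.

## Sensitivity Analysis of Regression-Based Conditional Independence Test

In this section $\mathcal D\simeq\tilde{\mathcal D}$, the values of $X$ and $Y$ lie in $[-1,1]$, and both datasets use the same arbitrary permutations. Put
$$c_\lambda=\sqrt{2/\lambda}+1/\lambda,\qquad \Gamma=4+c_\lambda\,(1/\sigma_1+1/\sigma_2).$$

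### Bound Sensitivity of Empirical RCIT Score

The replaced record can change its own residual by a constant, so we set it aside and bound the other changes together.

**Theorem 1.** *If record $j$ is replaced, then $\sum_{i\ne j}(u_i-\tilde u_i)^2\le c_\lambda^2/m$. The same holds for $V$.*

*Proof.* With $\rho=m\lambda/2$, the normal equation of Equ. (1) is $\rho w=\sum_iu_i\phi_i$. Its inner product with $w$ gives
$$\rho\|w\|^2=\sum_iu_i(x_i-u_i)\le\sum_i x_i^2/4\le m/4 .$$
Hence all residuals, on either dataset, have absolute value at most $R=1+1/\sqrt{2\lambda}$.

Subtract the two normal equations and take the inner product with $g=w-\tilde w$. Since $\langle g,\phi_i\rangle=\tilde u_i-u_i$ for $i\ne j$,
$$\sum_{i\ne j}(u_i-\tilde u_i)^2=\langle g,\,u_j\phi_j-\tilde u_j\tilde\phi_j\rangle-\rho\|g\|^2\le2R\|g\|-\rho\|g\|^2\le\frac{R^2}{\rho}=\frac{c_\lambda^2}{m}.\qquad\square$$

**Theorem 2.** *For $0\le r\le k$,*
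$$|S_r-\tilde S_r|\le\Gamma,\qquad |T_r-\tilde T_r|\le\frac{2\Gamma}{m-1}.$$
*If $\mathbf Z=\emptyset$, then $\Gamma$ may be replaced by $4$, and the data need not be bounded.*

*Proof.* Let $a_i$ and $b_i$ be the Gaussian feature vectors of the entries of $\psi_rU$ and $V$, and let $\bar b$ be the mean of the $b_i$. Since $HLH$ is the Gram matrix of the vectors $b_i-\bar b$,
$$S_r=\Big\|\sum_ia_i\otimes(b_i-\bar b)\Big\|.\tag{3}$$
At bandwidth $\sigma$, the feature vectors of two numbers $u,u'$ have squared distance
$$2-2e^{-(u-u')^2/2\sigma^2}\le\min\{2,\ (u-u')^2/\sigma^2\}.$$
In particular $\|b_i-\bar b\|\le\sqrt2$. Also $\sum_i\|b_i-\bar b\|^2=m-\frac1m\sum_{i,j}L_{ij}\le m-1$.

Replace $U$ by $\tilde U$, keeping $V$. By the triangle inequality, Equ. (3) changes by at most
$$\sum_i\|a_i-\tilde a_i\|\,\|b_i-\bar b\|\le\sqrt2\cdot\sqrt2+\frac{c_\lambda}{\sigma_1\sqrt m}\cdot\sqrt m=2+\frac{c_\lambda}{\sigma_1}.$$
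The first term comes from the replaced record. The second covers all the others, by Cauchy–Schwarz and Theorem 1, and is absent if $\mathbf Z=\emptyset$. By symmetry, then replacing $V$ by $\tilde V$ costs at most $2+c_\lambda/\sigma_2$. This proves the first bound.

Centering the $a_i$ does not change Equ. (3), so Cauchy–Schwarz gives $S_r,\tilde S_r\le m-1$. Thus $|S_r^2-\tilde S_r^2|\le2(m-1)\Gamma$. $\square$

Since $8/(m-1)\le(12m-11)/(m-1)^2$, this proves Theorem Z3 for $\mathbf Z=\emptyset$.

### Bound Sensitivity of Test Statistic of RCIT

The $p$-value can jump when scores are nearly tied, but a stable quantity yields the same decision. Let $q=\lfloor\alpha k\rfloor+1\le k$, and define the *margin*
$$M=(\text{the $q$-th largest of }S_1,\dots,S_k)-S_0.\tag{4}$$

**Theorem 3.** *RCIT accepts independence exactly when $M>0$. Moreover, $|M-\tilde M|\le2\Gamma$.*

*Proof.* Both $p>\alpha$ and $M>0$ say that at least $q$ of $S_1,\dots,S_k$ exceed $S_0$. Each $S_r$ moves by at most $\Gamma$, and hence so does the $q$-th largest. $\square$

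Theorem 2 also gives the valid form of Theorem Z4. If $\triangle_{\mathcal R}$ bounds the change of every $T_r$, then $T_r-T_0$ moves by at most $2\triangle_{\mathcal R}$, so $\mathcal A\le\tilde p\le\mathcal B$. Thus Theorem Z4 holds as stated for $\mathbf Z=\emptyset$, and holds in general once $\triangle_{\mathcal R}$ is replaced by $2\Gamma/(m-1)$.

To see that a replacement is needed, take $x,y\in\{0,1\}^m$. If $a(\cdot),b(\cdot)$ are the two feature maps, then $a_i=a(0)+x_i(a(1)-a(0))$, and similarly for $b_i$. Equ. (3) becomes
$$S(x,y)=\sqrt\kappa\,\Big|\langle x,y\rangle-\frac{|x|\,|y|}m\Big|,\tag{5}$$
where $|x|$ counts ones and $\kappa=\|a(1)-a(0)\|^2\,\|b(1)-b(0)\|^2>0$.

**Proposition 1.** *For $\mathbf Z\ne\emptyset$ and any fixed $\lambda,\sigma_1,\sigma_2$, Theorem Z3 fails, and Theorem Z4 fails for some permutations. The order $1/m$ in Theorem 2 cannot be improved.*

*Proof.* Let $m=4t$ with $t$ large, and let $\mathbf Z$ be constant. The regressions then subtract constants, which leaves $K$ and $L$ unchanged.

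Let $x$, $y$ and $\tilde y$ be the indicators of $\{1,\dots,t\}$, $\{2,\dots,t+1\}$ and $\{1,\dots,t+1\}$, and let $\tilde x=x$. Only record 1 changes. Choose permutations with $\psi_rx=y$ for all $r\ge1$. With $h=3t/4$, Equ. (5) gives
$$S_0=\sqrt\kappa\,(h-1),\qquad S_r=\sqrt\kappa\,h,\qquad \tilde S_0=\tilde S_r=\sqrt\kappa\,(h-\tfrac14).$$
Hence $\tilde T_0-T_0\sim9\kappa/(32m)$, whereas the second line of Equ. (2) is $O(m^{-2})$.

Also $T_r-T_0\sim3\kappa/(8m)$, which eventually exceeds $2\triangle_{\mathcal R}$. So $p=\mathcal A=\mathcal B=1$, and Theorem Z4 would force $\tilde p=1$. In fact $\tilde p=0$. $\square$

In this example the residual $v_1$ moves by $1-O(1/m)$. Theorem Z2, which claims a change of $O(1/m)$ for every residual, therefore fails at the replaced record.

## Private Causal Discovery Based on RCIT

Correcting Equ. (2) for $\mathbf Z\neq\emptyset$ would not make PCD private. The following counterexample uses only $\mathbf Z=\emptyset$, where the sensitivity bounds are valid.

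**Theorem 4.** *Fix $\epsilon>0$, $\alpha\in(0,1)$, $k\ge1$ and the bandwidths. Let*
$$\theta=\mathbb P[\mathrm{Lap}(4/\epsilon)-\mathrm{Lap}(2/\epsilon)\ge\alpha]>0 .$$
*For every $\eta>0$ there are neighboring two-variable datasets such that PCD deletes the edge with probability $\theta$ on one and less than $\eta$ on the other. Hence PCD is not $(\epsilon',\delta)$-differentially private for any $\epsilon'<\infty$ and $\delta<\theta$.*

*Proof.* Put $c=24/\kappa$. For a large integer $t$, let
$$m=\big\lceil(t+\tfrac12-c)^2/c\big\rceil .$$
For $s\in\{t,t+1\}$, let $\mathcal D_s$ consist of $s$ records $(1,1)$ followed by $m-s$ records $(0,0)$. These two datasets are neighbors. Put
$$\mu_s=s^2/m,\qquad h_s=s-\mu_s,\qquad \ell=\sqrt{(24m-22)/\kappa}.$$
As $t\to\infty$, we have $\mu_s\to c$ and $\ell^2=(t+\frac12-c)^2+O(1)$. Therefore
$$h_t=\ell-\tfrac12+o(1),\qquad h_{t+1}=\ell+\tfrac12+o(1).\tag{6}$$

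On $\mathcal D_s$, the overlap $N_r=\langle\psi_rx,y\rangle$ for $r\ge1$ lies in $[0,s]$ and has mean $\mu_s$. By Equ. (5),
$$S_0=\sqrt\kappa\,h_s,\qquad S_r=\sqrt\kappa\,|N_r-\mu_s| .$$
For large $t$ we have $\mu_s\le h_s$, so $S_r\le S_0$ and $p=0$ for all permutations. By the first line of Equ. (2), the index $r$ is counted in $\mathcal B$ exactly when
$$(N_r-\mu_s)^2>h_s^2-\ell^2.\tag{7}$$

*Case (1): $s=t$.* By Equ. (6), the right side of Equ. (7) is negative. So $\mathcal B=\triangle_{\mathcal P}=1$, and PCD deletes the edge with probability exactly $\theta$.

*Case (2): $s=t+1$.* By Equ. (6), the right side of Equ. (7) is $(1+o(1))t$. Since $\mathbb E|N_r-\mu_s|\le2\mu_s=O(1)$, Markov's inequality shows that Equ. (7) has probability $O(t^{-1/2})$. PCD can delete the edge only if $\mathcal B\ge\alpha$, and
$$\mathbb P[\mathcal B\ge\alpha]\le\mathbb E[\mathcal B]/\alpha=O(t^{-1/2}).$$

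This is below $\eta$ for large $t$. Taking $\eta=e^{-\epsilon'}(\theta-\delta)$ violates Definition 1. $\square$

The difference of the two Laplace variables is symmetric with density at most $\epsilon/8$, so $\theta\ge\frac12-\alpha\epsilon/8$. For $\alpha=0.05$ and $\epsilon=1$, even $\delta=0.49$ is impossible.

Only one test is performed, so reading $\epsilon$ as a budget per test does not help. Neither does the median heuristic for bandwidths. The median nonzero distance is $1$ on all these datasets. If zero distances are counted and bandwidth $0$ is read as the limiting kernel $\mathbf 1\{u=u'\}$, the proof applies with $\kappa=4$.

We now give the corrected algorithm. For each pair of variables it makes one random choice, between keeping the edge and naming a separating set.

> **Algorithm 1: Corrected private causal discovery**
>
> **Input:** dataset $\mathcal D$; public parameters $\epsilon,\alpha,k,\lambda,\phi,\sigma_1,\sigma_2$.
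> **Output:** a partially directed graph.
>
> 1. Clip every entry of $\mathcal D$ to $[-1,1]$ and draw $\psi_1,\dots,\psi_k$.
> 2. Set $E=\binom d2$ and $\beta=\epsilon/(4\Gamma E)$.
> 3. For each pair $e$ and each set $\mathbf Z$ of other variables, compute the margin $M_e(\mathbf Z)$ by Equ. (4). Add an option $\mathsf{keep}$ with $M_e(\mathsf{keep})=0$.
> 4. Independently for each $e$, choose an option $o_e$ with probability proportional to $\exp(\beta M_e(o_e))$.
> 5. Retain $e$ if $o_e=\mathsf{keep}$. Otherwise delete it and record $o_e$ as its separating set.
> 6. Orient the graph by the PC rules, using only the retained edges and recorded sets.

**Theorem 5.** *For every $\epsilon>0$, Alg. 1 is $\epsilon$-differentially private on all real datasets, even if the separating sets are released.*

*Proof.* Clipping preserves neighbors. Fix the permutations. By Theorem 3, passing to a neighbor changes each weight in Line 4 by a factor between $e^{-2\beta\Gamma}$ and $e^{2\beta\Gamma}$. The same then holds for the sum of a pair's weights. So the probability of any option grows by a factor of at most $e^{4\beta\Gamma}=e^{\epsilon/E}$, and that of any full list of choices by at most $e^\epsilon$.

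The output is a function of this list. Sum over the lists whose output lies in $O$, and average over the permutations, whose distribution does not depend on the data. $\square$

## Performance Evaluation

Our evaluation is analytic, and we report no experiments. Alg. 1 computes $2^{d-2}E$ tests, the number prescribed by PCD's pseudocode. We compare it with the non-private procedure that deletes an edge whenever some RCIT accepts, run on the same clipped data and permutations.

**Theorem 6.** *Fix the dataset and the permutations. For $\eta\in(0,1)$, let*
$$\tau=\frac{4\Gamma E}{\epsilon}\ln\frac{2^{d-2}E}{\eta}.$$
*With probability at least $1-\eta$, the following holds for all pairs $e$ with $|\max_{\mathbf Z}M_e(\mathbf Z)|>\tau$. Alg. 1 deletes $e$ exactly when the non-private procedure does, and any set it records for $e$ is accepted by RCIT.*

*Proof.* An option whose margin is more than $\tau$ below the best for its pair has probability at most $e^{-\beta\tau}$. There are at most $2^{d-2}E$ such options in total, so with probability at least $1-\eta$ none is chosen.

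On that event, if $\max_{\mathbf Z}M_e(\mathbf Z)>\tau$, the chosen option has positive margin and is therefore an accepted set. If the maximum is below $-\tau$, the chosen option is $\mathsf{keep}$. By Theorem 3, both agree with the non-private decision. $\square$

For fixed parameters, $\tau$ is independent of $m$ and $k$. On the scale of the square root of HSIC, the tolerance is $\tau/(m-1)=O(1/m)$. The theorem concerns agreement with RCIT, and makes no claim that RCIT recovers the true causal graph.

## Conclusion & Future Work

The privacy theorem for PCD fails already for two variables and one test. Its intended conclusion, pure $\epsilon$-differential privacy of the whole graph, holds for Alg. 1 by Theorems 1, 2, 3 and 5. This is a theorem about a modified algorithm, and the experiments reported for PCD do not evaluate it.

Clipping and fixed kernels can be dropped if computation is disregarded, using distance scores as in (Johnson and Shmatikov 2013; Asi and Duchi 2020). For fixed permutations, let $n$ be the least number of record replacements that reverses a test's decision, or $m+1$ if none does. Use the margin $n-\frac12$ when the test accepts and $\frac12-n$ when it rejects. Neighbors with the same decision have values of $n$ within $1$ of each other, and neighbors with opposite decisions both have $n=1$. This margin therefore moves by at most $1$, and the proof of Theorem 5 applies with $\Gamma=\frac12$, even under the median heuristic. We do not know how to compute this margin efficiently for RCIT.
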